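\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}

\begin{document}
\title{An Elementary Proof of Convexity of the\\ Solvability Set of Homogeneous Tree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The solvability set of a power network consists of the injections for which the Power Flow equations can be solved. By a theorem of Dymarsky and Turitsyn, this set is convex for a tree network of PQ-buses and one slack bus whose line admittances share a common phase. We give a short proof that uses nothing deeper than the existence of a maximum on a compact set. With the injections held fixed, we maximize a linear function over the standard conic relaxation, and an explicit change on a single line shows that the maximizer solves the Power Flow equations. The same lemma gives convexity of the real solvability set (real powers only) for connected purely resistive networks of any topology. Finally, an explicit construction gives convexity of the real solvability set for trees with arbitrary non-zero admittances.
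\end{abstract}

\section{Introduction}
A power network can support a given pattern of generation and load only if the corresponding Power Flow equations have a solution. The injections with this property form the solvability set $F$, whose shape governs the margin to voltage collapse. When $F$ is convex, any mixture of solvable regimes is again solvable, and minimizing a convex cost over $F$ is a convex problem.

Sets of feasible injections are in general not convex \cite{HD,LH}. For tree networks, much of the literature therefore studies weaker properties that suffice for Optimal Power Flow (OPF), such as exactness of a relaxation at the optimum or along the Pareto front \cite{ZT,LTZ,Low}. Dymarsky and Turitsyn \cite{DT} showed that the whole of $F$ is convex if the tree is homogeneous, that is, if all its admittances have the same phase. Their proof examines the supporting hyperplanes of $F$ and relies on two outside results. One bounds the nullity of positive semi-definite matrices whose graph is a tree \cite{Holst}. The other is a convexity criterion for images of quadratic maps \cite{Dym}, which passes from the boundary to the interior by a topological argument.

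The closest earlier work, and the simplest proof known to us, is due to Dvijotham, Mallada and Simpson-Porco \cite{DMS}. Their Theorems IV.1 and IV.2 contain the same convexity statement for solutions with non-vanishing voltages. They solve half of the equations for the line flows, relax the rest to inequalities, and eliminate the line variables to obtain a monotone map involving square roots. They then construct an upper solution using the inverse of the reduced Laplacian and the theory of M-matrices, apply the Knaster--Tarski theorem, and conclude from the concavity of $\sqrt{ab-c^2}$. This route also yields properties of the high-voltage solution, which we do not study.

In this paper we show that convexity needs none of these steps. Like \cite{DMS}, we identify $F$ with the image of a conic relaxation. However, we eliminate no variables and keep the power balance as a linear equality, so convexity of the image is immediate. What remains is one sum-of-squares bound and one perturbation of at most three variables. No matrix is inverted, no fixed point theorem is invoked, and zero voltages are allowed.

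The ingredients have their own history. The relaxation and the linear objective come from Jabr's load flow method \cite{Jabr}, which was proposed without a guarantee of exactness (see the discussion in \cite{DMS}). The perturbation is adapted from the exactness arguments of Gan and Low for OPF in direct current networks \cite{GL}; see also \cite{Li}. The sum of squares is the one used in \cite{DT} to check definiteness, and the recovery of voltages along a tree is standard \cite{Low}. Our contribution is the observation that in a homogeneous AC network this perturbation preserves all complex injections at the PQ-buses, so that these few pieces already prove the whole theorem.

Section \ref{sec2} fixes the model and the relaxation. Section \ref{sec3} proves the main theorem. Section \ref{sec4} proves the two companion theorems of \cite{DT} on real powers, and Section \ref{sec5} concludes. None of the proofs depends on a cited result.

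\section{Notations and method}
\label{sec2}
\subsection{Model and Notations}
We use the model of \cite{DT}. The network is a connected graph on a slack bus $0$ and PQ-buses $1,\dots,n$. We write $i\sim k$ if a line joins $i$ and $k$, and denote its admittance by $y_{ik}=y_{ki}\neq0$. The imaginary unit is $j$, and a star denotes complex conjugation. Complex voltages $V_1,\dots,V_n$, together with $V_0=1$, produce the injections
\begin{equation}
\label{PF}
S_i=P_i+jQ_i=\sum_{k\sim i}y_{ik}^*\left(|V_i|^2-V_iV_k^*\right)
\end{equation}
for $i=1,\dots,n$. The \emph{full solvability set} $F\subset\mathbb C^n\cong\mathbb R^{2n}$ consists of all vectors $(S_1,\dots,S_n)$ obtained in this way. The \emph{real solvability set} $\Re F\subset\mathbb R^n$ consists of their real parts.

The network is \emph{homogeneous} if $y_{ik}=e^{j\phi}|y_{ik}|$ with one angle $\phi$ for all lines. It is \emph{purely resistive} if all $y_{ik}$ are real and positive.

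\subsection{The Conic Relaxation}
A \emph{state} $X=(v,W)$ consists of numbers $v_0=1$ and $v_1,\dots,v_n\ge0$, and of complex numbers $W_{ik}=W_{ki}^*$ on the lines, such that
\begin{equation}
\label{cone}
|W_{ik}|^2\le v_iv_k\qquad\text{for all } i\sim k .
\end{equation}
These inequalities say that each Hermitian matrix
$\left(\begin{smallmatrix}v_i&W_{ik}\\ W_{ki}&v_k\end{smallmatrix}\right)$
is positive semi-definite. Hence the set $K$ of all states is closed and convex. The injections of a state are defined by
\begin{equation}
\label{lin}
S_i(X)=\sum_{k\sim i}y_{ik}^*(v_i-W_{ik}),\qquad i=1,\dots,n .
\end{equation}
This map is linear over the reals, so $S(K)$ and $\Re S(K)$ are convex. Any voltages define a state by
\begin{equation}
\label{lift}
v_i=|V_i|^2,\qquad W_{ik}=V_iV_k^* ,
\end{equation}
and for this state \eqref{lin} reduces to \eqref{PF}. Therefore $F\subset S(K)$. Each theorem below is proved by showing the opposite inclusion, either for these sets or for their real parts.

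\section{Convexity of Full Solvability Set for Homogeneous Trees}
\label{sec3}
We first show that, in a resistive network, the inequalities \eqref{cone} can be turned into equalities without changing the injections.

\smallskip
\noindent{\bf Lemma 1.} Consider a connected purely resistive network. For every state $X$ there is a state with the same injections $S_1,\dots,S_n$ and the same imaginary parts $\Im W_{ik}$, in which every line satisfies
\begin{equation}
\label{tight}
|W_{ik}|^2=v_iv_k,\qquad \Re W_{ik}\ge0 .
\end{equation}
{\bf Proof.} Let $M$ be the set of states with the same $S_i$ and $\Im W_{ik}$ as $X$. It is closed and non-empty. To see that it is bounded, put $u_i=\sqrt{v_i}$. Summing the real parts of \eqref{lin} and using $\Re W_{ik}\le u_iu_k$ gives
\[
\sum_{i=1}^nP_i\ \ge\sum_{\substack{i\sim k\\ i>k>0}}y_{ik}(u_i-u_k)^2+\sum_{i\sim0}y_{i0}(u_i^2-u_i).
\]
The left side is constant on $M$. Every term on the right is bounded below, so every term is also bounded above. This bounds $u_i$ at the neighbors of the slack and $|u_i-u_k|$ on the lines between PQ-buses. By connectedness all $u_i$ are bounded, and by \eqref{cone} so are all $W_{ik}$.

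We may thus choose a state in $M$ that maximizes the sum of $\Re W_{ik}$ over all lines. Suppose a line $i\sim k$ violates either condition in \eqref{tight}. Then $|W_{ik}+\epsilon|^2\le v_iv_k$ for some small $\epsilon>0$. Add $\epsilon$ to $W_{ik}$ and to its conjugate $W_{ki}$, and at each end $m\in\{i,k\}$ other than the slack make the replacement
\begin{equation}
\label{move}
v_m\ \to\ v_m+\frac{\epsilon\,y_{ik}}{\sum_{l\sim m}y_{ml}} .
\end{equation}
The two changes cancel in \eqref{lin}, so all injections are preserved. All inequalities \eqref{cone} still hold, because no $v_m$ has decreased and $W$ has changed on no other line. The new state lies in $M$ and has a larger sum, a contradiction. \hfill$\square$

\subsection{Convexity of homogeneous trees}
The main theorem, Theorem 1 of \cite{DT}, now follows by reading off the voltages one line at a time.

\smallskip
\noindent{\bf Theorem 1.} If the network is a homogeneous tree, then $F=S(K)$. In particular, $F$ is convex.\\
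{\bf Proof.} Replacing each $y_{ik}$ by $|y_{ik}|$ multiplies both $F$ and $S(K)$ by $e^{j\phi}$, so we may take the network to be purely resistive. By Lemma 1, each point of $S(K)$ comes from a state with $|W_{ik}|^2=v_iv_k$ on all lines. Start from $V_0=1$ and move away from the slack. Suppose $V_i$ has been chosen with $|V_i|^2=v_i$, and let $k$ be a child of $i$. Since $|W_{ik}|=|V_i|\sqrt{v_k}$, there is a number $V_k$ of modulus $\sqrt{v_k}$ with $V_iV_k^*=W_{ik}$ (if $V_i=0$, any phase will do). On a tree this defines each voltage once and accounts for every line. Hence \eqref{lift} holds, and the point belongs to $F$. \hfill$\square$

\subsection{Role of the assumptions}
Acyclicity was used only to recover the voltages. Homogeneity was used only to make all admittances positive, so that Lemma 1 applies. The 3-bus chain with $y_{01}=y$ and $y_{12}=1$, which serves in \cite{DT} as an example of non-convexity when $\Im y\neq0$, shows where the argument stops without it. Adding $\epsilon$ to $W_{12}$ lowers $S_1$ by $\epsilon$. To restore $S_1$ as in \eqref{move}, we would have to add $\epsilon/(1+y^*)$ to $v_1$, and this number is not real.

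\section{Convexity of Real Solvability Set}
\label{sec4}
We turn to the two other convexity theorems of \cite{DT}, in which the reactive powers are left free.

\subsection{Convexity of arbitrary trees}
On a tree this freedom lets us construct the voltages explicitly. We call the term $y_{ik}^*(v_i-W_{ik})$ of \eqref{lin}, or the corresponding term of \eqref{PF}, the power entering the line $i\sim k$ at $i$. The next proof uses the branch flow variables of \cite{BW,FL}.

\smallskip
\noindent{\bf Lemma 2.} Let $X=(v,W)$ be a state, let $i\sim k$ be a line with any non-zero admittance, and let $V_i\in\mathbb C$ satisfy $|V_i|^2\ge v_i$. Then there is $V_k\in\mathbb C$ with $|V_k|^2\ge v_k$ such that the real power entering the line at each end is the same for the voltages $V_i,V_k$ as for $X$.\\
{\bf Proof.} Write $z=1/y_{ik}=r+jx$ and set
\begin{align*}
p+jq&=y_{ik}^*(v_i-W_{ik}),\\
\ell&=|y_{ik}|^2(v_i+v_k-2\Re W_{ik}).
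\end{align*}
By \eqref{cone} we have $\ell\ge0$. Direct expansion gives
\begin{gather}
y_{ik}^*(v_k-W_{ki})=z\ell-(p+jq),\label{b1}\\
v_k=v_i-2(rp+xq)+|z|^2\ell,\label{b2}\\
v_i\ell-p^2-q^2=|y_{ik}|^2\left(v_iv_k-|W_{ik}|^2\right)\ge0.\label{b3}
\end{gather}
By \eqref{b1}, the real powers entering the line in the state $X$ are $p$ at $i$ and $r\ell-p$ at $k$.

By \eqref{b3} and $|V_i|^2\ge v_i$, there is a real $q'$ with $p^2+q'^2=|V_i|^2\ell$ and $|q'|\ge|q|$. Choose its sign so that $xq'\le0$. Then $xq'\le xq$. Since $|p+jq'|=|V_i|\sqrt\ell$, there is a current $I$ with $|I|^2=\ell$ and $V_iI^*=p+jq'$. Put $V_k=V_i-zI$. The powers entering the line are now $V_iI^*$ at $i$ and $-V_kI^*=z\ell-V_iI^*$ at $k$. Their real parts are $p$ and $r\ell-p$, as required. Finally, comparison with \eqref{b2} gives
\[
|V_k|^2=|V_i|^2-2(rp+xq')+|z|^2\ell\ \ge\ v_k ,
\]
which completes the proof. \hfill$\square$

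\smallskip
\noindent{\bf Theorem 2.} If the network is a tree with arbitrary non-zero complex admittances, then $\Re F=\Re S(K)$. In particular, $\Re F$ is convex.\\
{\bf Proof.} Given a state $X$, start from $V_0=1$ and apply Lemma 2 to each line in turn, moving away from the slack. Each $P_i$ is the sum of the real powers entering the lines at $i$, so the resulting voltages produce the real injections $\Re S(X)$. \hfill$\square$

\smallskip
The proof in \cite{DT} assumes $\Re y_{ik}>0$ and treats lossless lines by a limit. Here no sign condition and no limit are needed.

\subsection{Convexity of resistive networks}
For resistive networks with cycles we return to Lemma 1 and use real voltages. Convexity for the direct current model, where voltages are real from the outset, is also established in \cite{Dym,JPS}.

\smallskip
\noindent{\bf Theorem 3.} If the network is connected and purely resistive, with any topology, then $\Re F=\Re S(K)$. In particular, $\Re F$ is convex.\\
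{\bf Proof.} Given a state, replace each $W_{ik}$ by its real part. This preserves \eqref{cone} and, since the admittances are real, all $P_i$. Lemma 1 then gives a state with the same $P_i$ in which every $W_{ik}$ is real and satisfies \eqref{tight}, that is, $W_{ik}=\sqrt{v_iv_k}$. Hence \eqref{lift} holds with $V_i=\sqrt{v_i}$. \hfill$\square$

\section{Conclusion}
\label{sec5}
We have shown by elementary means that the full solvability set of a homogeneous tree is a linear image of the convex set $K$ (Theorem 1). The same description holds for the real solvability set of any tree (Theorem 2) and of any connected purely resistive network (Theorem 3). In each case, deciding solvability is therefore a second-order cone feasibility problem.

Lemma 1 does not depend on the topology. For a homogeneous network with cycles, such as the rings considered in the conclusion of \cite{DT}, the only step of our argument that can fail is the consistent choice of voltage phases around each cycle. We make no claim about the full solvability set of such networks.

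\end{document}
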